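# EXPERIENCED RL AGENTS CAN GET IT RIGHT: SHATTERING DETERMINES THE SAMPLE COMPLEXITY OF PRODUCT FAMILIES OF MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider an agent placed in an unknown member of a known family $\mathcal M$ of MDPs. Fraser and Létourneau bounded its regret from below, for fewer than $n$ steps of experience, when $\mathcal M$ shatters $n$ states. We extend this bound to any amount of experience and prove a converse. For every layered family with product structure, one scale-sensitive dimension $d$ determines the number of episodes needed on the hardest task. Up to a change of scale and polynomial factors in the horizon, the accuracy and the number of actions, this number lies between $d$ and $\tilde O(d^2)$. For products over state-action pairs it is $\tilde\Theta(d)$, and $d$ is equivalent to the fat shattering dimension of the optimal value functions. No bound involves the number of states, the size of $\mathcal M$ or an assumption on exploration. Optimistic agents can need exponentially many episodes when $d=1$.

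## 1 INTRODUCTION

An agent that meets many tasks in one environment carries an inductive bias, which can be described by the family $\mathcal M$ of MDPs that it considers possible. How much further experience does it need? In supervised learning, the fat shattering dimension answers the corresponding question from both sides (Kearns & Schapire, 1994; Alon et al., 1997). Fraser & Létourneau (2022) proposed an analog for reinforcement learning (RL). Their theorem says that if a product subfamily $\alpha$-shatters $n$ states $\nu$-uniformly, then regret after $N<n$ steps is at least $(1-N/n)\alpha\nu/2$. It gives nothing for $N\ge n$, and it leaves open whether a family that shatters few states can be learned quickly.

Other results do not settle this question. Tabular minimax rates (Domingues et al., 2021; Zamir et al., 2026) concern the family of all MDPs. Feng et al. (2019) treat one kind of product family, a ball around an approximate model, using a simulator. Jia et al. (2023) and Li et al. (2026) study policy classes under arbitrary dynamics. A small class of value functions does not suffice in general (Weisz et al., 2021), so upper bounds assume something more, such as small eluder dimension (Osband & Van Roy, 2014; Jin et al., 2021) or coverability (Xie et al., 2023). The decision-estimation coefficient (Foster et al., 2021) gives upper and lower bounds for every family, but they differ by an estimation term such as $\log|\mathcal M|$. Chen et al. (2024) close that gap up to polynomial factors for convex model classes, which families of MDPs generally are not.

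We show that in layered product families, shattering is the only obstacle to learning. The lower bound is an argument in the style of Assouad (1983), as is Fraser and Létourneau's. Our main contribution is the converse. Its agents are optimistic at a slowly growing set of states and pessimistic at all others. To our knowledge, no such characterization was known.

## 2 COMPLEXITY OF PRODUCT FAMILIES: BOUNDING REGRET FROM BOTH SIDES

### 2.1 Setting and notation

The state space $S$ and the action sets $A_s$ are finite. A *local model* $x$ at $s$ gives, for each $a\in A_s$, a law $x_a$ for the reward $r\ge0$ and the next state $s'\in S\cup\{\bot\}$. An MDP is a choice of local model at every state. For a function $V$ with $V(\bot)=0$ and a mixed action $q$, write
$$x_aV=\mathbb E_{x_a}[r+V(s')],\qquad x_qV=\sum_a q(a)\,x_aV,\qquad x[V]=\max_a x_aV .$$

A *product family* is $\mathcal M=\prod_sX_s$, where $X_s$ is a nonempty set of local models at $s$. We assume that $X_s$ is weakly compact, so that extrema are attained. It need not be finite or convex. The state $s$ is *uncertain* if $|X_s|>1$.

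The family is *layered* if $S=S_1\sqcup\dots\sqcup S_T$ and transitions from $S_t$ lead to $S_{t+1}\cup\{\bot\}$, where $S_{T+1}=\emptyset$. It is *separated* if every uncertain state has only one action. A product over state-action pairs, the rectangular case of robust control (Iyengar, 2005), becomes separated when each pair is made a state of its own. This doubles $T$.

### 2.2 Expected total return and regret

An episode ends at $\bot$ or after $T$ steps. We assume that its total reward is at most $1$, for every member of $\mathcal M$, start state and policy. Average rewards fit this convention after division by $T$. Let $V_M^\pi(s)$ be the expected return of $\pi$ from $s$, let $V^*_M$ be the optimal return, and put $\mathcal V=\{V_M^*:M\in\mathcal M\}$.

A *task* consists of a start distribution $\rho$ on $S$ and a fallback payoff $b:S\to[0,1]$. On seeing its start state $s$, a policy declines with some probability $\kappa(s)$ and receives $b(s)$. Otherwise it plays the episode, using a mixed action $\pi(s')$ at each state $s'$. Its regret is
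$$\mathrm{Reg}_M(\pi)=\mathbb E_{\rho}\big[\max\{b,V_M^*\}-\kappa b-(1-\kappa)V^\pi_M\big].$$
The case $b\equiv0$ is ordinary regret. The distribution $\rho$ plays the part of the marginal in distribution-free learning, and $b$ that of the levels in fat shattering.

An agent knows $\mathcal M$ and the task. It interacts for $K$ episodes started from $\rho$, with no simulator, and outputs a policy $\hat\pi$. Define
$$\mathrm{Reg}_K(\mathcal M)=\sup_{(\rho,b)}\ \inf_{\text{agents}}\ \sup_{M\in\mathcal M}\mathbb E\,\mathrm{Reg}_M(\hat\pi),\qquad K(\varepsilon)=\min\{K\ge1:\mathrm{Reg}_K(\mathcal M)\le\varepsilon\}.$$

### 2.3 Shattering

Definition 1 and Lemma 1 apply to any family, layered or not.

**Definition 1.** Fix a task and a class $\Pi$ of output policies. Draw local models $x_1,\dots,x_n$ at distinct states $s_1,\dots,s_n$ independently from finitely supported priors. Fix the other local models, and suppose that the resulting MDP $M_x$ always lies in $\mathcal M$. We say that $\mathcal M$ *$\gamma$-shatters* these states if there are functions $\lambda_i\ge0$ such that, for all $\pi\in\Pi$,
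$$\mathrm{Reg}_{M_x}(\pi)\ge\frac1n\sum_i\lambda_i(\pi,x_i)\quad\text{for all }x,\qquad \mathbb E\,\lambda_i(\pi,x_i)\ge\gamma\quad\text{for all }i.$$

**Lemma 1.** *Suppose that $\mathcal M$ $\gamma$-shatters $n$ states. After $N$ steps, every agent has expected regret at least $\gamma(1-N/n)$ on some MDP of $\mathcal M$. If each episode visits each $s_i$ with conditional probability at most $\theta$, then after $K$ episodes the same holds with the bound $\gamma(1-\theta)^K$.*

*Proof.* Let $E_i$ be the event that the agent never acts at $s_i$. Generate the run from a separate stack of outcomes for each state-action pair. Whether $E_i$ occurs, and the output when it does, are determined without reading the stacks at $s_i$. They are therefore independent of $x_i$, and $\mathbb E[\lambda_i(\hat\pi,x_i)1_{E_i}]\ge\gamma P(E_i)$. The regret averaged over the prior is thus at least $\frac\gamma n\sum_iP(E_i)$. In the first case $\sum_iP(E_i)\ge n-N$, and in the second $P(E_i)\ge(1-\theta)^K$. □

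**Remark 1.** Fraser and Létourneau measure local regret by immediate rewards, and with that reading their theorem needs a correction. Take a chain of $n$ binary decisions with $T=2n$. At each decision one action, unknown to the agent, pays $1$ and then $0$. The other pays $0$ and then $1-\eta$. Their conditions hold with $\alpha=1/4$ and $\nu=1/2$, yet every policy has average regret at most $\eta/2$, for arbitrarily small $\eta$. Their proof discards terms that can be negative.

The repair is to read local regret as the gap $V_t^*(s)-Q_t^*(s,a)$, whose expected sum along a trajectory is the regret (Kakade & Langford, 2002). Suppose each $s_i$ receives at least $\nu T/n$ expected visits. Suppose also that each action there has gap above $\alpha/T$, in our units, whenever a particular one of the two local models is in force. Then Definition 1 holds for deterministic stationary policies with $\gamma=\alpha\nu/2$, and Lemma 1 gives their bound with the same constant.

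Our dimension makes no reference to visitation. From now on $\mathcal M$ is a layered product family.

**Definition 2.** For $V\in\mathcal V$ put
$$\overline v_s(V)=\max_{x\in X_s}x[V],\qquad \underline v_s(V)=\max_q\min_{x\in X_s}x_qV .$$
The state $s$ is *$\alpha$-wide for $V$* if $\overline v_s(V)-\underline v_s(V)>\alpha$. The *shattering dimension* $d_\alpha$ is the largest number of states in one layer that are $\alpha$-wide for one $V\in\mathcal V$.

At a wide state, no mixed action guarantees nearly the best-case value. Different functions $V$ may have entirely different wide states.

We use the following facts throughout. Wide states are uncertain. Whether $s\in S_t$ is wide depends only on $V$ restricted to $S_{t+1}$. Every $x\in X_s$ satisfies $\underline v_s(V)\le x[V]\le\overline v_s(V)$. Finally, by product structure, $r+V(s')\in[0,1]$ almost surely under every $x_a$, for every $V\in\mathcal V$.

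**Lemma 2.** *For $\beta\in(0,1]$ there is a set $\mathcal N\subset\mathcal V$ of size at most $\lceil1/\beta\rceil^{Td_\beta}$ such that each $V\in\mathcal V$ is uniformly within $T\beta$ of a member of $\mathcal N$.*

*Proof.* We build the members backwards through the layers. Suppose $V_0$ has been built on the layers after $t$. For $s\in S_t$, choose $Y_s\subset X_s$ so that $\{y[V_0]:y\in Y_s\}$ is $\beta$-dense in $\{x[V_0]:x\in X_s\}$. One element suffices unless $s$ is $\beta$-wide for $V_0$, and $\lceil1/\beta\rceil$ elements always suffice. Extend $V_0$ to $S_t$ using each element of $\prod_sY_s$, which gives at most $\lceil1/\beta\rceil^{d_\beta}$ extensions. Since $V\mapsto x[V]$ is $1$-Lipschitz, the approximation error grows by at most $\beta$ per layer. □

### 2.4 Regret bounds

Let $A\ge1$ bound the number of actions at an uncertain state. The notation $\tilde O$ hides universal constants and powers of logarithms of $A$, $T$, $1/\varepsilon$ and the dimension.

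**Theorem 1.** *Let $\mathcal M$ be a layered product family, let $\varepsilon\in(0,1/2]$, and put $d=\max\{1,d_{\varepsilon/(17T)}\}$.*

*(a) For all $\alpha>0$ and $K\ge1$,*
$$\mathrm{Reg}_K(\mathcal M)\ge\frac\alpha{16}\min\Big\{1,\frac{d_\alpha-1}K\Big\}.$$
*In particular, $K(\varepsilon)\ge2(d_{32\varepsilon}-1)$.*

*(b) $K(\varepsilon)=\tilde O(d^2A^2T^7/\varepsilon^6)$.*

*(c) If $\mathcal M$ is separated, then $K(\varepsilon)=\tilde O(d\,T^5/\varepsilon^5)$.*

*(d) If $\mathcal M$ is separated, then also $K(\varepsilon)=\tilde O(d'\ell\,T^2/\varepsilon^2)$, where*
$$d'=\max\{1,d_{\varepsilon/(16T^2)}\},\qquad \ell=1+\min\Big\{Td',\ \max_s\log|X_s|\Big\}.$$

*Proof of (a).* Assume $n=d_\alpha-1\ge1$. Let $s_0,\dots,s_n$ lie in one layer and be $\alpha$-wide for $V=V_M^*$. We change $M$ only at $s_1,\dots,s_n$, so $V$ remains the optimal value on later layers.

Fix $s=s_i$ with $i\ge1$. Abbreviate $\overline v=\overline v_s(V)$ and $\underline v=\underline v_s(V)$, and set $b(s)=(\overline v+\underline v)/2$. Choose $\overline x$ with $\overline x[V]=\overline v$. Apply the minimax theorem to the convex hull of $\{(x_aV)_a:x\in X_s\}$. It gives a finitely supported $\mu$ with $\mathbb E_\mu x_aV\le\underline v$ for every $a$. Use the prior $\frac12\delta_{\overline x}+\frac12\mu$ at $s$.

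A policy that declines at $s$ with probability $\kappa$, and otherwise plays $q$ there, has regret from $s$ at least
$$\lambda=\max\{b(s),x[V]\}-\kappa b(s)-(1-\kappa)x_qV\ \ge0 .$$
Under $\overline x$ we have $\lambda\ge\kappa\alpha/2$, and under $\mu$ we have $\mathbb E\lambda\ge(1-\kappa)\alpha/2$. Hence the prior mean of $\lambda$ is at least $\alpha/4$.

Put $\nu=\min\{1,n/(2K)\}$. Let $\rho$ give mass $\nu/n$ to each of $s_1,\dots,s_n$ and the rest to $s_0$, and set $b=0$ at all other states. Then $s_1,\dots,s_n$ are $(\alpha\nu/4)$-shattered. An episode visits $s_i$ only if it starts there, so Lemma 1 gives regret at least
$$\frac{\alpha\nu}4\Big(1-\frac\nu n\Big)^K\ge\frac{\alpha\nu}8\ge\frac\alpha{16}\min\Big\{1,\frac nK\Big\}.$$
The second claim follows by taking $\alpha=32\varepsilon$. □

The upper bounds share a decomposition. Write $p$ for the true local model at the state under discussion, and $V^*$ for the true optimal value. Let $\omega(s)$ be the probability that a fixed optimal policy, started from $\rho$ and never declining, visits $s$. Then $\sum_s\omega(s)\le T$. Telescoping along trajectories gives, for all $V$ and $\pi$,
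$$\mathbb E_\rho(V^*-V)_+\le\sum_s\omega(s)\big(p[V]-V(s)\big)_+,\tag{1}$$
$$\mathbb E_\rho(V-V^\pi)_+\le\mathbb E^\pi\sum_t\big(V(s_t)-p_{\pi(s_t)}V\big)_+.\tag{2}$$
We call $(p[V]-V(s))_+$ the *deficit* at $s$, and $(V(s)-p_{\pi(s)}V)_+$ the *surplus*.

In episode $k$ our agents choose $V_k\in\mathcal V$ and play a policy $\pi_k$ without declining. At the end they pick $k$ uniformly and output $\pi_k$, modified to decline exactly where $b\ge V_k$. From any start state, this policy has regret at most $(V^*-V_k)_++(V_k-V^{\pi_k})_+$. By (2),
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\frac{\mathbb E[F+G]}K,\tag{3}$$
where $F=\sum_k\mathbb E_\rho(V^*-V_k)_+$ and $G$ is the total surplus over all visits in all episodes. We always have $F+G\le2TK$.

*Proof of (b) and (c).* Let $\beta=1/\lceil16T/\varepsilon\rceil\ge\varepsilon/(17T)$. Here "wide" means $\beta$-wide, so each $V\in\mathcal V$ has at most $Td$ wide states. The agent runs $J=\lceil4T/\varepsilon\rceil$ phases of $n$ episodes each. It averages samples in batches of size $m$, as in delayed Q-learning (Strehl et al., 2006). We choose $m$ and $n$ at the end.

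**The agent.** It keeps a set $W$ of *tracked* states, initially empty. At the start of a phase it sets $C_s=X_s$ for $s\in W$, sets $U(s,a)=1$ for all pairs, and empties all batches. Episode $k$ has three steps.

1. Compute by backward induction
$$V_k(s)=\max_{x\in C_s}x[V_k]\quad(s\in W),\qquad V_k(s)=\min_{x\in X_s}x[V_k]\quad(s\notin W).$$
2. At a state that is not wide for $V_k$, play a mixed action attaining $\underline v_s(V_k)$. At a wide state, play an action maximizing $U(s,\cdot)$.
3. For each observed transition $(s,a,r,s')$, add $r+V_k(s')$ to the batch of $(s,a)$. When a batch has $m$ entries, let $u$ be their average plus $\beta$, rounded up to a multiple of $\beta$, and empty the batch. If $u<U(s,a)$, set $U(s,a)=u$. If moreover $s\in W$, delete from $C_s$ all $x$ with $x_aV_k>u$, unless this would empty $C_s$.

At the end of the phase, add to $W$ all states that are wide for the last $V_k$ used.

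Product structure gives $V_k\in\mathcal V$. Hence $|W|\le(J-1)Td$ during every phase. Within a phase the sets $C_s$ shrink, so $V_k$ is pointwise nonincreasing in $k$.

**Concentration.** An entry made in episode $k$ lies in $[0,1]$ and has conditional mean $p_aV_k$. Index each batch by the step at which it receives its first entry; there are at most $KT$ such steps. By the Azuma–Hoeffding inequality, except with probability $2KTe^{-2m\beta^2}$, the average of every completed batch is within $\beta$ of the average of its conditional means. We work on this event.

If a batch begins in episode $k'$ and is completed in episode $k$, monotonicity gives
$$p_aV_k\le u\le p_aV_{k'}+3\beta.\tag{4}$$
So $p$ is never deleted, and no deletion is skipped. By monotonicity again, at the start of every episode,
$$p_aV_k\le U(s,a)\ \text{ for all }s,\qquad x_aV_k\le U(s,a)\ \text{ for }s\in W,\ x\in C_s.$$
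Since $V_k(s)\le p[V_k]$ outside $W$, every state satisfies
$$V_k(s)\le\max_aU(s,a).\tag{5}$$

**Bounding $F$.** Let $V$ be the last function used in phase $j$, and let $\Delta_j$ be the set of states newly tracked at the end of that phase. The deficit of $V$ is zero on states already tracked, because $p\in C_s$. It is at most $\beta$ on states that are not wide, and at most $1$ on the remaining states, which form $\Delta_j$. Every $V_k$ of the phase dominates $V$, so (1) gives
$$\mathbb E_\rho(V^*-V_k)_+\le T\beta+\omega(\Delta_j).$$
The sets $\Delta_j$ are disjoint and $\omega$ has total mass at most $T$. Therefore
$$F/K\le T\beta+T/J.\tag{6}$$
This step adapts an idea from Clarkson's (1995) linear programming algorithm: each unsuccessful round must capture part of a fixed optimal solution.

**Bounding $G$.** At a state that is not wide, the surplus is at most $\overline v_s(V_k)-\underline v_s(V_k)\le\beta$. At an untracked state with one action, it is zero. Call all other visits *active*. By (5), an active visit to $(s,a)$ has surplus at most $U(s,a)-p_aV_k$.

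Fix a phase and a pair $(s,a)$. Let $y_1\ge y_2\ge\cdots$ be the values of $p_aV_k$ at all its successive visits, and put $y_i=1$ for $i\le0$. At visit $i>2m$, the last completed batch began after visit $i-2m$. By (4), $U(s,a)\le y_{i-2m}+3\beta$ at visit $i$, and this also holds trivially for $i\le2m$. The differences $y_{i-2m}-y_i$ are nonnegative and their sum telescopes to at most $2m$. So if at most $P$ pairs have an active visit in each phase, then
$$G/K\le3T\beta+2mP/n.\tag{7}$$

If $\mathcal M$ is separated, wide states have one action. Active visits then occur only in $W$, and we may take $P=JTd$.

In general, $V_k$ changes within a phase only when $U(s,a)$ decreases at some $s\in W$. This happens at most $1/\beta$ times per pair. A phase therefore uses at most $1+A|W|/\beta\le AJTd/\beta$ distinct functions. Each has at most $Td$ wide states, so we may take $P=A^2T^2d^2J/\beta$.

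**Parameters.** Set
$$\Lambda=\ln\frac{144\,JPT^2}{\varepsilon^2\beta^2},\qquad m=\lceil\Lambda/\beta^2\rceil,\qquad n=\lceil8mP/\varepsilon\rceil .$$
The bounds (6) and (7) sum to at most $3\varepsilon/4$. We have $K=Jn\le9JmP/\varepsilon$ and $me^{-m\beta^2}\le\beta^{-2}$. So the exceptional event contributes to (3) at most
$$4KT^2e^{-2m\beta^2}\le\frac{36JPT^2}{\varepsilon\beta^2}e^{-\Lambda}=\frac\varepsilon4 .$$
Finally, $K=O(PT^3\Lambda/\varepsilon^4)$. Substituting the two values of $P$ gives (c) and (b). □

*Proof of (d).* Let $\beta=\varepsilon/(16T^2)$, and let "wide" again mean $\beta$-wide. Uncertain states have one action, which we omit from the notation. This agent keeps all its samples, and it balances optimism against pessimism separately at each state.

**Confidence sets.** For each uncertain $s$, choose a finite $\mathcal N_s\subset\mathcal V$ such that
$$|xV-x'V|\le\max_{V'\in\mathcal N_s}|xV'-x'V'|+2T\beta\qquad(x,x'\in X_s,\ V\in\mathcal V).$$
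The set in Lemma 2 has this property. If $X_s$ is finite, so does a set containing one near-maximizer of $|xV-x'V|$ for each pair $x,x'$. Taking the smaller of the two gives $\log|\mathcal N_s|=O(\ell\log(1/\beta))$. Put
$$L=\ln\big(16K^2T^2\max_s|\mathcal N_s|/\varepsilon\big),\qquad h(i)=\sqrt{L/(i+L)} .$$

Suppose $s$ has been visited $n_s$ times, with empirical law $\hat p$. Let $C_s$ consist of those $x\in X_s$ with $|xV'-\hat pV'|\le\sqrt{L/n_s}$ for all $V'\in\mathcal N_s$. If $n_s=0$ or this set is empty, let $C_s=X_s$.

Apply Hoeffding's inequality, with a union bound over the step at which a state is first visited, its number of visits, and $V'$. Except with probability $\varepsilon/(8T)$, the true model passes all these tests. We work on that event. Then $p\in C_s$ throughout, and
$$|xV-pV|\le\min\{1,2\sqrt{L/n_s}\}+2T\beta\le3h(n_s)+2T\beta\qquad(x\in C_s,\ V\in\mathcal V).\tag{8}$$

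**The agent.** Let $R=\sqrt{LKd'}$, and compute $V_k$ backwards. At a state that is not uncertain, set $V_k(s)=p[V_k]$ and act greedily; such a state has no deficit or surplus. At an uncertain state, let $\tau_s$ count the episodes $j\le k$ in which $s$ is wide for $V_j$. This count is available once the later layers have been computed. Set
$$V_k(s)=\begin{cases}\max_{x\in C_s}xV_k&\text{if }\tau_s\,h(n_s)\ge R\quad\text{(optimistic)},\\ \min_{x\in C_s}xV_k&\text{otherwise}\quad\text{(pessimistic)}.\end{cases}$$
Again $V_k\in\mathcal V$, so the final counts $\tau_s^{\rm fin}$ satisfy $\sum_s\tau_s^{\rm fin}\le KTd'$.

**Bounding $F$.** The deficit at $s$ is at most $\beta$ unless $s$ is wide and pessimistic. In that case (8) bounds it by $2T\beta+3R/\tau_s$. The count $\tau_s$ increases in every episode in which $s$ is wide. Summing (1) over episodes gives
$$F\le2T^2\beta K+3TR(1+\ln K).$$

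**Bounding $G$.** The surplus at $s$ is at most $\beta$ unless $s$ is wide and optimistic. In that case it is at most $2T\beta+3h(n_s)$. Let $N_s$ be the value of $n_s$ just before the last such visit. Then $\tau_s^{\rm fin}h(N_s)\ge R$, and since $L\ge1$,
$$\sum_{i=0}^{N_s}h(i)\le2\sqrt{L(N_s+L)}=\frac{2L}{h(N_s)}\le\frac{2L\tau_s^{\rm fin}}R .$$
Summing over states gives $G\le2T^2\beta K+6LKTd'/R$.

By (3), including the exceptional event, the expected regret is at most
$$4T^2\beta+\frac\varepsilon4+9T(1+\ln K)\sqrt{Ld'/K}.$$
The first term equals $\varepsilon/4$. The last is at most $\varepsilon/2$ for some $K=\tilde O(d'\ell T^2/\varepsilon^2)$. □

Let $\mathrm{fat}_\gamma$ be the fat shattering dimension of $\mathcal V$. This is the largest number of states on which $\mathcal V$ realizes every pattern of values above and below some fixed levels, with margin $\gamma$.

**Corollary 1.** *For every layered, separated product family and every $\varepsilon\in(0,1/64]$,*
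$$\frac{2\,\mathrm{fat}_{64T\varepsilon}}{T\log_2(1/\varepsilon)}-2\ \le\ K(\varepsilon)\ \le\ \tilde O\Big(\big(1+\mathrm{fat}_{\varepsilon/(34T)}\big)\frac{T^5}{\varepsilon^5}\Big).$$

*Proof.* The values at the $\alpha$-wide states of one layer can be set independently to either of two numbers more than $\alpha$ apart. So $d_\alpha\le\mathrm{fat}_{\alpha/2}$, and (c) gives the upper bound.

Functions that realize different patterns with margin $2T\beta$ have different approximants in Lemma 2. So $\mathrm{fat}_{2T\beta}\le Td_\beta\log_2\lceil1/\beta\rceil$. Take $\beta=32\varepsilon$ and apply (a). □

**Remark 2.** The agents use neither $\rho$ nor $b$ while learning, so the upper bounds hold for ordinary regret from any start distribution. The lower bound needs the freedom to choose the task, since with a single action everywhere and $b\equiv0$ there is nothing to decide.

**Remark 3.** For separated families with at most two local models per state, (d) gives $\tilde O(d'T^2/\varepsilon^2)$. In the worst case this is optimal in both $d'$ and $\varepsilon$, up to logarithms. Indeed, take $T=1$, $b\equiv1/2$ and $d'$ states with Bernoulli rewards of mean $1/2\pm C\varepsilon$, for a large constant $C$ and small $\varepsilon$. This is noisy classification on $d'$ points, which needs $\Omega(d'/\varepsilon^2)$ samples by Assouad's lemma.

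The following example shows that the theorem reaches families on which the usual complexity measures are exponentially large.

**Example 1.** Let $D=T-2\ge1$. There is a root, and there are states $(i,j)$ for $0\le i\le D$ and $0\le j\le2^i$, each with one action.

- At the root, action $j\in\{1,\dots,2^D\}$ pays $(1-j/2^D)/4$ and leads to $(D,j)$.
- For $i\ge1$, the state $(i,j)$ pays nothing. It leads deterministically to $(i-1,\lfloor j/2\rfloor)$ or to $(i-1,\lceil j/2\rceil)$. The family contains all combinations of these choices.
- The state $(0,j)$ pays $j/2$ and ends the episode.

By induction, every $V\in\mathcal V$ has the form $V(i,j)=\frac12\mathbf 1\{j\ge t_i\}$, where $t_0=1$ and $t_i\in\{2t_{i-1}-1,2t_{i-1}\}$. At level $i\ge1$ only $(i,2t_{i-1}-1)$ can be wide. Thus $d_\alpha\le1$ for all $\alpha>0$, and $\tilde O(T^2/\varepsilon^2)$ episodes suffice on every task. Yet $\log_2|\mathcal M|=2^D-1$, and coverability from the root is at least $2^D$. The class $\mathcal V$ contains $2^D$ nested thresholds, so its eluder dimension is exponential too.

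Now consider an agent that starts at the root and always plays an optimal policy of the most valuable MDP consistent with its observations. Let the true MDP round down everywhere, so that only action $2^D$ reaches $(0,1)$.

Suppose the agent has played $1,\dots,j-1$. The states that it has seen at level $D-v$ have index at most $\lfloor(j-1)/2^v\rfloor<\lceil j/2^v\rceil$. So the consistent MDP that rounds up at all unseen states takes action $j$ to $(0,1)$. Smaller actions are known to fail and larger ones pay less at the root, so the agent plays $j$ next. It therefore has regret at least $1/4$ in each of its first $2^{T-2}-1$ episodes.

## 3 CONCLUSION

For layered product families, shattering gives both a necessary and a sufficient amount of experience. In the separated case the dependence on the dimension is linear up to logarithms, and the ordinary fat shattering dimension of the optimal values governs exploration as well as estimation.

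Some gaps remain. The upper and lower bounds use different scales, and we do not claim that the powers of $T$ are optimal. We do not know whether the square in (b) is needed, or whether the factor $\ell$ in (d) can be removed. The characterization also concerns the hardest task in a layered family. A version for one fixed task, or for families in which states recur within an episode, remains open.
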